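\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}_M}

\begin{document}

\begin{frontmatter}

\title{An Elementary Convergence Proof for Learning Exit Probabilities of Stochastic Dynamical Systems in Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generative model of a stochastic differential equation in a bounded domain must decide when a particle leaves the domain. Yang, Liu, del-Castillo-Negrete, Cao and Zhang make this decision with a Lipschitz neural network trained by binary cross-entropy, and their main theorem states that the network converges uniformly to the exit probability. The classical proofs of such statements rely on compactness or covering numbers of a function space. We present a short proof that needs neither. It has two components: Taylor's formula, which bounds the squared error by the excess loss plus a quantity affine in the network output, and the identity $f+(1-f)=1$, which removes the network from that quantity on each cell of a grid. The only limit theorem used is the law of large numbers for real random variables. The proof covers the full statement, including exit probabilities that reach zero or one, and gives almost sure convergence for exact minimizers. It also applies to the dependent samples obtained by segmenting trajectories.
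\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Stochastic differential equations (SDEs) with absorbing boundaries describe transport processes in which particles can be lost, such as the escape of runaway electrons from a fusion plasma. A data-driven surrogate for such a process has to reproduce the losses as well as the interior motion. Yang et al.~\cite{yang2025} accomplish this by pairing a diffusion model with a network that predicts the probability of exit during one time step. Their main result \cite[Theorem 1]{yang2025} is that minimizing the binary cross-entropy (BCE) loss over Lipschitz networks recovers this probability uniformly on the domain as the training set grows.

The argument in \cite{yang2025} combines a covering-radius estimate with a gradient calculation near each sample. That calculation sets to zero the gradient of the loss restricted to a small ball, which does not follow from minimality of the full loss. In addition, its conclusion is stated for one sample and then used for all samples simultaneously. A complete proof therefore has to replace these steps.

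General likelihood theory provides several replacements, since the BCE loss is a negative log-likelihood. The shortest that we know is the method of Wald \cite{wald1949} and Kiefer and Wolfowitz \cite{kiefer1956}, as streamlined by Chen \cite{chen2017}. In the present setting, one compactifies the network class by the Arzel\`a--Ascoli theorem and separates each wrong candidate from the truth by the strict Jensen inequality. One then extends the separation to a neighborhood by passing to the limit under an expectation, extracts a finite subcover, and applies the law of large numbers to the likelihood envelope of each neighborhood. References~\cite{vandegeer1993,wong1995} work instead with Hellinger distances and entropy bounds, an approach applied to neural networks in \cite{yara2024}. Results specific to Lipschitz classes include a Glivenko--Cantelli argument for Lipschitz logits \cite{bethune2022} and Rademacher bounds for predictors truncated away from zero and one \cite{avital2020}. Each of these methods controls the trained function through the compactness or the size of a function class.

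We avoid that step by a direct calculation. Taylor's formula bounds the squared error at the samples in terms of the average likelihood ratio. On a small cell, this average involves the network $f$ only through a weighted sum of $f$ and $1-f$. Both weights are asymptotically at most the probability of the cell, so $f$ cancels, up to its oscillation on the cell. There is no compactification or covering of the network class, no population loss, no truncation, and no limit under an expectation. The ingredients are classical. Starting from a ``basic inequality'' that compares the minimizer with the truth is standard \cite{vandegeer2000}, the fact that a likelihood ratio has mean at most one underlies Wald's proof, and our weights are inverse-probability weights in the style of Horvitz and Thompson \cite{horvitz1952}. The final passage from a point to a nearby sample follows \cite{yang2025}. Our contribution is the cellwise cancellation and the short proof that results from it.

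Section~\ref{sec:setting} introduces the exit problem and the data. Section~\ref{sec:learning} states the assumptions and contains the whole proof. Section~\ref{sec:extensions} records two extensions, and Section~\ref{sec:conclusion} concludes.

\section{Problem setting}
\label{sec:setting}
Let $\D\subset\mathbb{R}^d$ be a bounded open domain, and let $X_t$ solve
\begin{equation}\label{eq:sde}
dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0\in\D,
\end{equation}
where $W_t$ is a Brownian motion and $a,b$ are globally Lipschitz. The particle is killed at time $\theta:=\inf\{t>0: X_t\notin\D\}$. For a time step $\Delta t$, the function to be learned is
\begin{equation}\label{eq:exit}
p(x):=\mathbb{P}_{\rm exit}(x)=\mathbb{P}\{\theta<\Delta t\mid X_0=x\},\qquad x\in\D.
\end{equation}
The training set consists of pairs $(x_m,\gamma_m)$, $m=1,\dots,M$. Here $x_m\in\D$ is the position at the start of a step, and $\gamma_m\in\{0,1\}$ indicates exit during that step, so that
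\begin{equation}\label{eq:label}
\mathbb{P}\{\gamma_m=1\mid x_m\}=p(x_m).
\end{equation}
The admissible networks form a class $\mathcal{F}$. They have a sigmoid output layer and hence map $\D$ into $(0,1)$. No other feature of the architecture is needed. We write $\|\cdot\|_\infty$ for the supremum norm on $\D$.

\section{Supervised learning from exit indicators}
\label{sec:learning}
We first write the BCE loss in likelihood form in Section~\ref{sec:loss}, and then prove the convergence theorem in Section~\ref{sec:convergence}.

\subsection{The loss function}
\label{sec:loss}
For $f:\D\to[0,1]$, let $q_m(f)$ be the probability that $f$ assigns to the $m$-th observed label, and let $\Loss(f)$ be the BCE loss, i.e.,
\begin{equation}\label{eq:loss}
q_m(f):=\begin{cases} f(x_m), & \gamma_m=1,\\ 1-f(x_m), & \gamma_m=0,\end{cases}
\qquad\quad
\Loss(f):=-\frac1M\sum_{m=1}^M\log q_m(f).
\end{equation}
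By Eq.~\eqref{eq:label}, almost surely $q_m(p)>0$ for every $m$, and we work on this event throughout. We denote by $F_M\in\mathcal{F}$ the network trained on $M$ samples, called $F_\eta$ in \cite{yang2025}. Its optimization error is
\begin{equation}\label{eq:gap}
\varepsilon_M:=\Loss(F_M)-\inf_{f\in\mathcal{F}}\Loss(f).
\end{equation}
Reaching the global minimum means $\varepsilon_M=0$. We will require only $\varepsilon_M\to0$, so the infimum need not be attained.

\subsection{Convergence analysis of the trained network}
\label{sec:convergence}

\begin{assumption}\label{assum}
The exit probability, the data and the networks satisfy the following conditions.
\begin{itemize}
\item Exit probability: $p$ is $L$-Lipschitz on $\D$.
\item Samples: the pairs $(x_m,\gamma_m)$ are i.i.d.\ and satisfy Eq.~\eqref{eq:label}, and $x_m$ has a density $\rho$ that is positive on $\D$.
\item Networks: every $f\in\mathcal{F}$ is $L_F$-Lipschitz on $\D$, and $\inf_{f\in\mathcal{F}}\|f-p\|_\infty=0$.
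\end{itemize}
\end{assumption}

This is Assumption 1 of \cite{yang2025} without the requirements that $\rho$ be continuous, bounded above and bounded away from zero. We have made two points explicit. The first is the independence of the labeled pairs, which \cite{yang2025} uses when applying the law of large numbers to the labels. The second is the meaning of ``sufficient approximation capability''. Our condition $\inf_{f\in\mathcal{F}}\|f-p\|_\infty=0$ is the weakest possible reading, since without it no sequence in $\mathcal{F}$ converges uniformly to $p$.

For $r>0$, tile $\mathbb{R}^d$ by the cubes $h(k+[0,1)^d)$, where $k\in\mathbb{Z}^d$ and $h=r/\sqrt d$. Their nonempty intersections with $\D$ form a finite partition $\mathcal{C}_r$ into cells of diameter at most $r$. Since $\D$ is open, a cell containing $x$ also contains $x+[0,u)^d$ for some $u>0$. Thus $\mu(C):=\int_C\rho\,dx>0$ for every cell $C$. For $j\in\{0,1\}$, define
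\begin{equation}\label{eq:counts}
n(C):=\frac1M\sum_{m=1}^M\mathbf{1}_{\{x_m\in C\}},\qquad
w_j(C):=\frac1M\sum_{m=1}^M\frac{\mathbf{1}_{\{x_m\in C,\ \gamma_m=j\}}}{q_m(p)},
\end{equation}
and set
\begin{equation}\label{eq:NV}
N_r:=\min_{C\in\mathcal{C}_r}n(C),\qquad
V_r:=\sum_{C\in\mathcal{C}_r}\max\{w_0(C),w_1(C)\}.
\end{equation}
These two numbers depend on the data but not on the network. Lemma~\ref{lem:limits} bounds their limits, Lemma~\ref{lem:error} is a deterministic estimate of the error at the samples, and the theorem follows from the two together.

\begin{lemma}\label{lem:limits}
Under Assumption~\ref{assum}, for each $r>0$ there are constants $\nu_r>0$ and $v_r\le1$ such that $N_r\to\nu_r$ and $V_r\to v_r$ almost surely as $M\to\infty$.
\end{lemma}

\begin{proof}
Given $x_m$, the variable $\mathbf{1}_{\{\gamma_m=j\}}/q_m(p)$ is the indicator of an event divided by the probability of that event. Its conditional mean is $1$ if this probability is positive, and $0$ otherwise. Hence $w_j(C)$ is an average of nonnegative i.i.d.\ variables with mean at most $\mu(C)$. By the strong law of large numbers, $w_j(C)$ converges almost surely to that mean, and $n(C)\to\mu(C)>0$. The claim follows because there are finitely many cells and $\sum_C\mu(C)=1$.
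\end{proof}

\begin{lemma}\label{lem:error}
For every $L_F$-Lipschitz function $f:\D\to(0,1)$ and every $r>0$,
\begin{equation}\label{eq:error}
\frac1{2M}\sum_{m=1}^M\bigl(f(x_m)-p(x_m)\bigr)^2\le \Loss(f)-\Loss(p)+(1+L_Fr)V_r-1.
\end{equation}
\end{lemma}

\begin{proof}
The second derivative of $-\log$ is at least $1$ on $(0,1]$, so Taylor's formula at $z$ gives
\[
\tfrac12(y-z)^2\le-\log y+\log z+\frac yz-1,\qquad y,z\in(0,1].
\]
Take $y=q_m(f)$ and $z=q_m(p)$, for which $|y-z|=|f(x_m)-p(x_m)|$, and average over $m$. It remains to bound the average of $y/z$. Grouping the samples by cell and label, we obtain
\[
\frac1M\sum_{m=1}^M\frac{q_m(f)}{q_m(p)}
\le\sum_{C\in\mathcal{C}_r}\Bigl[w_1(C)\sup_C f+w_0(C)\sup_C(1-f)\Bigr]
\le(1+L_Fr)V_r,
\]
since the two suprema are nonnegative and add up to $1+\sup_Cf-\inf_Cf\le1+L_Fr$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assum}, if $\varepsilon_M\to0$ in probability as $M\to\infty$, then
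\begin{equation}\label{eq:main}
\sup_{x\in\D}\bigl|F_M(x)-\mathbb{P}_{\rm exit}(x)\bigr|\longrightarrow0\quad\text{in probability}.
\end{equation}
If $\varepsilon_M\to0$ almost surely, in particular if each $F_M$ is a global minimizer, then the convergence is almost sure.
\end{theorem}

\begin{proof}
For a fixed training set, $\Loss(f)\to\Loss(p)$ as $\|f-p\|_\infty\to0$, because every $q_m(p)$ is positive. Therefore $\inf_{\mathcal{F}}\Loss\le\Loss(p)$, and so
\begin{equation}\label{eq:compare}
\Loss(F_M)-\Loss(p)\le\varepsilon_M.
\end{equation}

Let $e:=F_M-p$ and fix $r,s>0$. By Lemma~\ref{lem:limits}, almost surely $N_s>0$ for all large $M$. Each $x\in\D$ shares its cell in $\mathcal{C}_s$ with at least $MN_s$ samples, and at one of them $e^2$ is at most $(MN_s)^{-1}\sum_{m=1}^M e(x_m)^2$. Since $e$ is $(L+L_F)$-Lipschitz, Eqs.~\eqref{eq:error} and~\eqref{eq:compare} give
\begin{equation}\label{eq:final}
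\|e\|_\infty\le(L+L_F)s+\sqrt{\frac{2\bigl[\varepsilon_M+(1+L_Fr)V_r-1\bigr]}{N_s}}.
\end{equation}
By Lemma~\ref{lem:limits}, the right-hand side converges, in the same sense as $\varepsilon_M$, to a constant no larger than
\[
(L+L_F)s+\sqrt{2L_Fr/\nu_s}.
\]
Choosing first $s$ and then $r$ makes this smaller than any given positive number, which proves both assertions.
\end{proof}

\section{Extensions}
\label{sec:extensions}
The two observations below are not needed for Theorem~\ref{thm:main}. They follow because its proof uses the sampling model only through Lemma~\ref{lem:limits} and the positivity of $q_m(p)$, and uses approximation and training only through Eq.~\eqref{eq:compare}.

\subsection{Architectures that grow with the training set}
Suppose that $F_M$ is chosen from a class $\mathcal{F}_M$ of $L_F$-Lipschitz networks, with $\varepsilon_M$ measured relative to $\mathcal{F}_M$. For $t\in(0,1/2)$, the function $p_t:=t+(1-2t)p$ is $L$-Lipschitz and takes values in $[t,1-t]$. As the approximation condition, assume that $\inf_{f\in\mathcal{F}_M}\|f-p_t\|_\infty\to0$ for each such $t$.

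If $\|f-p_t\|_\infty\le t$, then $f\ge(1-2t)p$ and $1-f\ge(1-2t)(1-p)$. Hence, for each $t$ and all $M$ beyond a deterministic threshold,
\[
\Loss(F_M)-\Loss(p)\le\varepsilon_M-\log(1-2t).
\]
Since $t$ is arbitrary, the positive part of the left-hand side tends to zero in the same sense as $\varepsilon_M$. Using it in place of $\varepsilon_M$ in Eq.~\eqref{eq:compare} gives the conclusions of Theorem~\ref{thm:main}.

\subsection{Samples taken from trajectories}
As noted in \cite{yang2025}, samples cut from the same trajectory are not independent. Consider $H$ i.i.d.\ trajectories of Eq.~\eqref{eq:sde} whose initial density is positive on $\D$, and fix a number of steps $N_T\ge1$. Each trajectory contributes a position and an exit indicator at every time $l\Delta t$, $0\le l<N_T$, at which it is still alive. Let $\lambda(C)$ be the expected number of positions that one trajectory contributes to a cell $C$. Then $0<\mathbb{P}\{X_0\in C\}\le\lambda(C)\le N_T$.

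By the Markov property and the conditional mean computed in Lemma~\ref{lem:limits}, the contribution of one trajectory to $Mw_j(C)$ has mean at most $\lambda(C)$. The strong law, applied to whole trajectories, shows that almost surely
\[
\frac MH\to\lambda(\D),\qquad
n(C)\to\frac{\lambda(C)}{\lambda(\D)},\qquad
\lim_{H\to\infty}w_j(C)\le\frac{\lambda(C)}{\lambda(\D)},
\]
where $\lambda(\D)=\sum_C\lambda(C)$ and all limits are deterministic. Thus Lemma~\ref{lem:limits}, and with it Theorem~\ref{thm:main}, holds for these data as $H\to\infty$.

\section{Conclusion}
\label{sec:conclusion}
This work proves the uniform convergence theorem of \cite{yang2025} from Taylor's formula and the scalar law of large numbers. Once the logarithm is expanded about the true probability, the network cancels cell by cell, and the resulting bound in Eq.~\eqref{eq:final} depends on it only through its Lipschitz constant and its optimization error. The argument requires no regularity of the boundary and no separation of the exit probability or the network outputs from zero and one.

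Like the original theorem, the result is qualitative, and it assumes that training drives the optimization error to zero. Establishing that property for a specific optimizer, and combining it with an error analysis of the generator for surviving particles, are natural next steps toward a guarantee for the complete surrogate model.

\begin{thebibliography}{11}

\bibitem{avital2020}
A.~Avital, K.~Efremenko, A.~Kontorovich, D.~Toplin, and B.~Waggoner.
\newblock Non-parametric binary regression in metric spaces with KL loss.
\newblock \emph{arXiv preprint arXiv:2010.09886}, 2020.

\bibitem{bethune2022}
L.~B\'ethune, T.~Boissin, M.~Serrurier, F.~Mamalet, C.~Friedrich, and A.~Gonz\'alez-Sanz.
\newblock Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks.
\newblock \emph{Advances in Neural Information Processing Systems}, 35, 2022. arXiv:2104.05097.

\bibitem{chen2017}
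J.~Chen.
\newblock Consistency of the MLE under mixture models.
\newblock \emph{Statistical Science}, 32(1):47--63, 2017. arXiv:1607.01251.

\bibitem{horvitz1952}
D.~G. Horvitz and D.~J. Thompson.
\newblock A generalization of sampling without replacement from a finite universe.
\newblock \emph{Journal of the American Statistical Association}, 47(260):663--685, 1952.

\bibitem{kiefer1956}
J.~Kiefer and J.~Wolfowitz.
\newblock Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters.
\newblock \emph{Annals of Mathematical Statistics}, 27(4):887--906, 1956.

\bibitem{vandegeer1993}
S.~van de Geer.
\newblock Hellinger-consistency of certain nonparametric maximum likelihood estimators.
\newblock \emph{Annals of Statistics}, 21(1):14--44, 1993.

\bibitem{vandegeer2000}
S.~van de Geer.
\newblock \emph{Empirical Processes in M-Estimation}.
\newblock Cambridge University Press, 2000.

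\bibitem{wald1949}
A.~Wald.
\newblock Note on the consistency of the maximum likelihood estimate.
\newblock \emph{Annals of Mathematical Statistics}, 20(4):595--601, 1949.

\bibitem{wong1995}
W.~H. Wong and X.~Shen.
\newblock Probability inequalities for likelihood ratios and convergence rates of sieve MLEs.
\newblock \emph{Annals of Statistics}, 23(2):339--362, 1995.

\bibitem{yang2025}
M.~Yang, Y.~Liu, D.~del-Castillo-Negrete, Y.~Cao, and G.~Zhang.
\newblock Generative AI models for learning flow maps of stochastic dynamical systems in bounded domains.
\newblock \emph{arXiv preprint arXiv:2507.15990}, 2025.

\bibitem{yara2024}
A.~Yara and Y.~Terada.
\newblock Nonparametric logistic regression with deep learning.
\newblock \emph{arXiv preprint arXiv:2401.12482}, 2024.

\end{thebibliography}

\end{document}
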